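# How Far Unilateral Sampling Can Be Beaten: Minimax Zeroth-Order Equilibrium Seeking in Strongly Monotone Network Games with Arbitrary Externalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—A player that perturbs its action while its neighbours stand still obtains a gradient estimate that no externality can corrupt. We determine how far such unilateral sampling can be improved. The setting is a stochastic game with affine coupling constraints on a known interaction network. The pseudo-gradient is globally strongly monotone and Lipschitz, infeasible trial actions are allowed, and no bound is placed on externalities. For every network and every number of joint plays, we show that the minimax error equals, up to constants, the value of a finite design problem. A semi-decentralized two-point algorithm attains it. The speed-up over unilateral sampling is at most quadratic, and this limit is reached. On an explicit directed network of $N$ players, a small mean squared error $\varepsilon$ per player takes $\Theta(N^{1/4}/\varepsilon+1/\varepsilon^2)$ plays, whereas unilateral methods need $\Omega(N^{1/2}/\varepsilon^2)$. An undirected network gives the same separation up to logarithms.**

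***Index Terms*—Stochastic generalized Nash equilibrium, network games, zeroth-order algorithm, minimax lower bound, index coding.**

## I. Introduction

Generalized Nash equilibrium problems describe players who compete for shared resources, such as market demand or network capacity. Their variational equilibria solve a variational inequality and can be computed by projection methods when gradients are available [1]. In large systems, each cost often depends on only some of the other players, which defines an interaction network.

When only noisy cost values are observed, gradients must be estimated by experiment, and the experiments of different players interfere. Zou and Lygeros [2] avoid this interference with a two-point estimator in which one player moves and the others do not. They point out that the variance of the earlier estimator of [3] depends on the magnitude of the costs. Their own estimator cancels every *externality*, that is, every cost term that does not depend on the player's own action. However, players who affect each other must take turns. It is natural to ask how many joint plays this immunity really requires.

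Current rate results do not answer this question. For strongly monotone games without coupling constraints, squared errors of order $T^{-1/2}$ after $T$ plays are known, up to logarithms [4], [5]. With affine coupling constraints, [6] obtains exponents arbitrarily close to $1/4$ and $1/2$ under one-point and two-point feedback, and asks for lower bounds. These methods perturb all players at once, so their constants depend on the externalities. The classical lower bounds [7]–[9] concern a single decision maker and do not involve the network.

The standard way to exploit a network in finite differencing is to colour it and perturb one colour class at a time [10], [11]. In communication problems, coding can be far better than colouring [12], [13]. Hadamard perturbation patterns have also been used in stochastic approximation [14], where they cancel first-order cross terms. Arbitrary nonlinear externalities require more, namely pairs of plays in which all neighbours of a player repeat their actions exactly.

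We show that counting such pairs is the whole problem. Under the assumptions of Section II, the results are as follows.

- For every network and horizon, the minimax error over all adaptive, centralized algorithms is within a constant factor of a combinatorial quantity. A semi-decentralized algorithm attains it.
- What any algorithm achieves with $T$ plays, unilateral sampling achieves up to a constant with $T^2$.
- This quadratic gap occurs on explicit networks. On the directed example, the minimax error falls like $1/T$ over a polynomially long range of horizons, before it reaches the single-player rate $T^{-1/2}$.
- On a dense random network, colouring is optimal up to a constant at any fixed small accuracy.

The lower bounds use smooth externalities that are large and vary rapidly. They are not claimed for classes with a fixed bound on the costs.

Section II sets up the game and the design problem. Section III presents the algorithm and the main theorems, Section IV illustrates them on a Cournot model, and Section V concludes. The longer proofs are in the Appendix.

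## II. Formulation of Game Model

We write $\mathcal N=\{1,\dots,N\}$, and $\boldsymbol u=(\boldsymbol u_i,\boldsymbol u_{-i})\in\mathbb R^{Nd}$ for a strategy profile. The Euclidean projection onto $\mathcal X$ is $\Pi_{\mathcal X}$, and $\boldsymbol e_l$ is the $l$-th unit vector of $\mathbb R^d$. We fix $d\ge1$, $0<\tau<L\le H$ and $D>0$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on these five numbers, and never on $N$, the network or the horizon.

### A. Stochastic Generalized Game on a Network

A network assigns to each player $i$ a set $\mathcal N_i\subset\mathcal N\setminus\{i\}$ of neighbours. It is *undirected* if $j\in\mathcal N_i$ implies $i\in\mathcal N_j$. A set of players is *independent* if none of them is a neighbour of another. The largest size of such a set is denoted by $\alpha$.

Player $i$ has a local set $\mathcal U_i$ and an expected cost $f_i:\mathbb R^{Nd}\to\mathbb R$. Let
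$$\mathcal U=\textstyle\prod_i\mathcal U_i,\qquad \mathcal Q=\{\boldsymbol u\in\mathcal U: A\boldsymbol u\le b\},\qquad M_i=\partial f_i/\partial\boldsymbol u_i ,$$
and let $M=(M_1;\dots;M_N)$ be the pseudo-gradient.

**Assumption 1.** *Each $\mathcal U_i$ is a compact convex subset of the unit ball, and $\mathcal Q\neq\emptyset$. Each $f_i$ is continuously differentiable and depends only on $\boldsymbol u_i$ and $\boldsymbol u_{\mathcal N_i}$.*

**Assumption 2.** *$M$ is $\tau$-strongly monotone and $L$-Lipschitz on $\mathbb R^{Nd}$, and $\|M_i\|\le H$ on $\mathcal U$ for every $i$.*

In a *play*, a profile $\boldsymbol x_t\in\mathbb R^{Nd}$ is chosen and every player observes $Y_{t,i}=f_i(\boldsymbol x_t)+\xi_{t,i}$.

**Assumption 3.** *Given the past and the algorithm's random choices, $\xi_{t,i}$ has mean zero and variance at most $D$.*

As in [2], trial actions may be infeasible. For this reason we impose monotonicity and Lipschitz continuity on the whole space, whereas [2] states them on $\mathcal Q$. As in [2], adding a continuously differentiable externality $E_i(\boldsymbol u_{\mathcal N_i})$ to $f_i$ affects none of the assumptions.

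**Lemma II.1** ([1, Theorem 2.3.3])**.** *Under Assumptions 1 and 2, exactly one $\boldsymbol u^*\in\mathcal Q$ satisfies $\langle M(\boldsymbol u^*),\boldsymbol u-\boldsymbol u^*\rangle\ge0$ for all $\boldsymbol u\in\mathcal Q$.*

This point is the variational stochastic generalized Nash equilibrium.

**Definition 1** (Minimax error)**.** *For a given network,*
$$\mathcal E(T)=\inf_{\text{algorithms}}\ \sup_{\text{games}}\ \frac1N\,\mathbb E\|\hat{\boldsymbol u}-\boldsymbol u^*\|^2 .$$
*The supremum is over games satisfying Assumptions 1–3. An algorithm knows the network, the constraints and the constants. It chooses $T$ plays adaptively, possibly at random, sees all observations, and returns $\hat{\boldsymbol u}$.*

### B. Equivalent Design Problem

**Definition 2** (Design)**.** *A design $X$ is a matrix with entries $\pm1$ and one column per player. A comparison for player $i$ is a pair of rows that differ in column $i$ and agree in all columns of $\mathcal N_i$. Let $c_i(X)$ be the largest number of pairwise disjoint comparisons for $i$. For real $T\ge0$, set*
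$$\varphi(X)=\frac1N\sum_{i}\frac1{\sqrt{1+c_i(X)}},\qquad \Phi(T)=\min\{\varphi(X): X\text{ has at most }T\text{ rows}\}. \tag{1}$$

Rows may be repeated, and the empty design is allowed. Clearly $(1+T)^{-1/2}\le\Phi(T)\le1$. The next lemma shows that $\Phi$ cannot decay faster than $1/T$.

**Lemma II.2.** *If $0<S\le T$, then $\Phi(S)\le (4T/S)\,\Phi(T)$.*

*Proof.* Take $X$ optimal for $\Phi(T)$, and form $X'$ by keeping each row independently with probability $p=S/(2T)$. The number $B_i$ of surviving comparisons among $c_i=c_i(X)$ disjoint ones is binomial with parameters $c_i$ and $p^2$. Thus $\mathbb E(1+B_i)^{-1}\le 1/(p^2(1+c_i))$, and Jensen's inequality gives $\mathbb E\varphi(X')\le\Phi(T)/p$. Hence
$$\mathbb E\Big[\frac{p\,\varphi(X')}{\Phi(T)}+\frac{\text{number of rows of }X'}{pT}\Big]\le2 .$$
For some outcome, both terms are at most $2$. □

The second lemma supplies weights on the players such that every design leaves a fixed share of the weight with few comparisons.

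**Lemma II.3.** *Let $X^*$ attain $\Phi(T)$, where $T>0$, and put $w_i=(1+c_i(X^*))^{-1/2}$. For every design $X$ with at most $T$ rows,*
$$\sum_{i:\ 1+c_i(X)\le 256/w_i^2} w_i\ \ge\ \frac1{16}\sum_i w_i . \tag{2}$$

*Proof.* Stacking $X$ on $X^*$ and applying Lemma II.2 gives
$$\sum_i\min\{w_i,(1+c_i(X))^{-1/2}\}\ge N\Phi(2T)\ge \frac{N\Phi(T)}8=\frac18\sum_iw_i .$$
Each player omitted from the left side of (2) contributes less than $w_i/16$ to this sum. □

## III. Semi-decentralized Zeroth-order Algorithm and Its Limits

### A. Background: Unilateral algorithms

A *probe* consists of a base profile $\boldsymbol u$, an independent set $I$, and an action $\boldsymbol x_i$ for each $i\in I$. Each $i\in I$ observes
$$f_i(\boldsymbol x_i,\boldsymbol u_{-i})-f_i(\boldsymbol u)+\xi_i ,$$
with noise as in Assumption 3. An algorithm is *unilateral* if it learns about the costs only through probes. Define $\mathcal E^{\rm uni}(T)$ as in Definition 1, with $T$ adaptive probes in place of $T$ plays.

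This model charges nothing for observing the base profile and treats that observation as exact. Our lower bound for it therefore covers the estimator (14) of [2], with any averaging, step sizes, momentum or dual update. It also covers running that estimator in parallel on colour classes.

### B. Primal updates: Coded perturbations

Fix $\boldsymbol u\in\mathcal U$ and a design $X$. Player $i$ stores its own column and a list of $c_i=c_i(X)$ disjoint comparisons $(t,t')$, with $t<t'$. It sets $\sigma_i=(1+c_i)^{-1/4}$ and draws an independent uniform sign $\zeta_i$. For each coordinate $l$, the players make one play per row $t$:
$$\boldsymbol x_{t,i}=\boldsymbol u_i+\sigma_i\zeta_iX_{ti}\,\boldsymbol e_l,\qquad i\in\mathcal N. \tag{3}$$
From its own observations, player $i$ computes
$$g_{i,l}=\frac1{c_i}\sum_{(t,t')}\frac{Y_{t,i}-Y_{t',i}}{2\sigma_i\zeta_iX_{ti}}, \tag{4}$$
with $g_{i,l}=0$ if $c_i=0$. Externalities cancel in every term of (4). The random signs give all these plays the same distribution, which controls the bias even though different players use different rows.

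**Lemma III.1.** *Under Assumptions 1–3, $\ \mathbb E\|\boldsymbol g-M(\boldsymbol u)\|^2\le\big(3d(D+2L^2)+H^2\big)N\varphi(X)$.*

*Proof.* See Appendix A. □

### C. Dual updates: Projection by prices

The coupling constraint enters only through projections $\Pi_{\mathcal Q}(\boldsymbol y)$. A coordinator can compute them with the regularized dual update of [2]. With $A_i$ the $i$-th block of $A$ and $r>0$, iterate
$$\boldsymbol u_i=\Pi_{\mathcal U_i}(\boldsymbol y_i-A_i^\top\boldsymbol\lambda),\qquad \boldsymbol\lambda\leftarrow\Big[\boldsymbol\lambda+\frac{A\boldsymbol u-b-r\boldsymbol\lambda}{\|A\|^2+r}\Big]_+ . \tag{5}$$
This is projected gradient ascent on the strongly concave dual of
$$\min_{\boldsymbol u\in\mathcal U}\ \tfrac12\|\boldsymbol u-\boldsymbol y\|^2+\tfrac1{2r}\|[A\boldsymbol u-b]_+\|^2,$$
whose minimizer tends to $\Pi_{\mathcal Q}(\boldsymbol y)$ as $r\downarrow0$. Iteration (5) uses no plays, so we treat the projection as exact. Messages are not counted.

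### D. Optimal Rates for the Stochastic Game

The algorithm uses geometrically growing batches, as in variable sample-size schemes [15].

**Algorithm 1** Coded zeroth-order algorithm

> **Require:** a budget $T$ and a point $\boldsymbol u^0\in\mathcal Q$.
>
> Set $h=\tau/L^2$ and $\rho=\sqrt{1-\tau^2/L^2}$. Choose $K$ with $\rho^{4K}\le1/(1+T)$.
>
> **for** $k=0,\dots,K-1$ **do**
>
> 1. Take a design attaining $\Phi(S_k)$, where $S_k=(1-\rho)\rho^{K-1-k}\,T/d$.
> 2. Compute $\boldsymbol g^k$ at $\boldsymbol u^k$ by (3)–(4). {Primal update}
> 3. Set $\boldsymbol u^{k+1}=\Pi_{\mathcal Q}(\boldsymbol u^k-h\boldsymbol g^k)$. {Dual update}
>
> **return** $\boldsymbol u^K$

Assumptions 1–3 are in force in all the statements below, and $T\ge1$ is an integer.

**Theorem III.1.** *For every network and every $T$,*
$$\mathcal E(T)\asymp\Phi(T),$$
*and Algorithm 1 attains the upper bound.*

*Proof.* See Appendix B. □

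Thus pooling the observations, adapting the perturbation pattern, or using more than two perturbation levels gains at most a constant factor. The next result limits the gain over unilateral sampling.

**Theorem III.2.** *For every network and every $T$,*
$$\mathcal E^{\rm uni}(T^2)\lesssim\mathcal E(T),\qquad \mathcal E^{\rm uni}(T)\gtrsim\Big(1+\frac{\alpha T}N\Big)^{-1/2},$$
$$\mathcal E(T)\gtrsim\Big(1+\frac{\alpha T^2}N\Big)^{-1/2}+T^{-1/2}.$$

*Proof.* See Appendix C. □

To reach this limit, a constant fraction of all pairs of plays must be useful. Say that a network has *labels of length $n$* if there are vectors $p_i,q_i\in\mathbb F_2^n$ with
$$p_i\cdot q_i=1,\qquad p_j\cdot q_i=0\quad\text{for all } j\in\mathcal N_i . \tag{6}$$
The least such $n$ is the binary minrank of the complementary network, which is the optimal length of a scalar binary linear index code [12].

For $n\ge2$, take as players all $N=2^{n-1}(2^n-1)$ pairs $(p,q)$ with $p\cdot q=1$. In the directed network $\vec{\mathcal P}_n$, the player $(p',q')$ is a neighbour of $(p,q)$ if $p'\cdot q=0$. In the undirected network $\mathcal P_n$, they are neighbours if $p'\cdot q=p\cdot q'=0$. The latter graph comes from the study of minrank [16], [17].

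**Theorem III.3.** *Every network with labels of length $n$ satisfies $\mathcal E(T)\lesssim 2^{n/2}/T+T^{-1/2}$. On $\vec{\mathcal P}_n$,*
$$\mathcal E(T)\asymp\min\Big\{1,\ \frac{N^{1/4}}{T}+\frac1{\sqrt T}\Big\},\qquad \mathcal E^{\rm uni}(T)\gtrsim\min\Big\{1,\ \frac{N^{1/4}}{\sqrt T}\Big\}. \tag{7}$$
*On $\mathcal P_n$, the upper bound in (7) holds, and both lower bounds hold with $N^{1/4}/n^3$ in place of $N^{1/4}$.*

*Proof.* See Appendix D. □

**Corollary III.1.** *There is $\varepsilon_0\gtrsim1$ such that, on $\vec{\mathcal P}_n$ and for $\varepsilon\le\varepsilon_0$, the least number of plays giving error $\varepsilon$ is $\asymp N^{1/4}/\varepsilon+1/\varepsilon^2$. Unilateral algorithms need $\gtrsim N^{1/2}/\varepsilon^2$ probes. The speed-up is quadratic whenever $N^{-1/4}\le\varepsilon\le\varepsilon_0$.*

*Proof.* Solve (7) for $T$. □

In particular, after about $\sqrt N$ plays the coded algorithm has the error $T^{-1/2}$ of a player who experiments alone. Every unilateral algorithm still has constant worst-case error at that point. A random network with about the same density as $\mathcal P_n$ behaves very differently.

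**Theorem III.4.** *Let each pair of players be mutual neighbours independently with probability $1/4$. With probability tending to one as $N\to\infty$, the network satisfies*
$$\mathcal E(T)\gtrsim\min\Big\{1,\frac{N}{T\log N}\Big\}\quad\text{for all }T.$$

*Proof.* See Appendix E. □

With probability tending to one, this network has a colouring with $\chi=O(N/\log N)$ colours [18]. Two rows that differ exactly on a colour class give a comparison to each of its members, so $\Phi(2\chi m)\le(1+m)^{-1/2}$ for every integer $m\ge1$. At any fixed small accuracy, the number of plays needed is therefore of order $N/\log N$.

## IV. Application Scenarios

Consider a networked version of the Cournot model in [2]. Factory $i$ has cost
$$f_i(\boldsymbol u)=\|\boldsymbol u_i\|^2-2\Big(\boldsymbol\pi_0-\frac1N\sum_{j\in\mathcal N_i\cup\{i\}}\boldsymbol u_j\Big)^{\!\top}\boldsymbol u_i+E_i(\boldsymbol u_{\mathcal N_i}).$$
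Here $\boldsymbol\pi_0$ is a base price and $E_i$ is an unknown smooth damage caused by neighbouring factories. Capacities are scaled to fit in the unit ball, and total production is capped.

Suppose all in-degrees and out-degrees are at most $N/2$. The adjacency matrix then has norm at most $N/2$, so Assumption 2 holds with $\tau=1$, $L=5$ and $H=5+2\|\boldsymbol\pi_0\|$. The upper bounds above apply whatever the $E_i$ are. The lower bounds concern the whole class of games on the network.

**Case 1: Three factories.** Let $\mathcal N_1=\{2\}$, $\mathcal N_2=\{3\}$ and $\mathcal N_3=\{1\}$. Since $\alpha=1$, a probe serves one factory. Take the four rows
$$(+,+,+),\quad(+,-,-),\quad(-,+,-),\quad(-,-,+).$$
Factory 1 compares rows $(1,3)$ and $(2,4)$. Factory 2 compares $(1,4)$ and $(2,3)$, and factory 3 compares $(1,2)$ and $(3,4)$. All six pairs are used, so four plays supply as many differences as six probes.

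**Case 2: Scalability.** The network $\vec{\mathcal P}_{10}$ has 523,776 factories, each affected by just under half of the others. The design of Appendix D gives every factory 512 comparisons in 1,024 plays. Since $\alpha\le1024$, obtaining as many differences unilaterally takes at least 261,888 probes.

## V. Conclusions and Future work

For strongly monotone games on a known network with unrestricted externalities, the minimax error of zeroth-order equilibrium seeking is determined by the design problem (1). Unilateral sampling can be improved quadratically in the number of plays, and no further.

We have not given an efficient method for finding optimal designs on general networks. For random networks, the dependence on the accuracy is located only between $1/\varepsilon$ and $1/\varepsilon^2$. Unknown networks and feasible trial actions also remain to be studied.

## References

[1] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

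[2] S. Zou and J. Lygeros, "Semidecentralized zeroth-order algorithms for stochastic generalized Nash equilibrium seeking," *IEEE Trans. Automatic Control*, vol. 68, no. 2, 2023.

[3] T. Tatarenko and M. Kamgarpour, "Learning generalized Nash equilibria in a class of convex games," *IEEE Trans. Automatic Control*, vol. 64, no. 4, 2019.

[4] W. Ba, T. Lin, J. Zhang, and Z. Zhou, "Doubly optimal no-regret online learning in strongly monotone games with bandit feedback," arXiv:2112.02856.

[5] D. Drusvyatskiy, M. Fazel, and L. Ratliff, "Improved rates for derivative free gradient play in strongly monotone games," in *IEEE CDC*, 2022.

[6] T. Tatarenko and M. Kamgarpour, "Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints," arXiv:2507.12112.

[7] B. Polyak and A. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Problems of Information Transmission*, vol. 26, 1990.

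[8] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *COLT*, 2013.

[9] A. Akhavan, M. Pontil, and A. Tsybakov, "Exploiting higher order smoothness in derivative-free optimization and continuous bandits," in *NeurIPS*, 2020.

[10] A. Curtis, M. Powell, and J. Reid, "On the estimation of sparse Jacobian matrices," *J. Inst. Math. Appl.*, vol. 13, 1974.

[11] T. Coleman and J. Moré, "Estimation of sparse Jacobian matrices and graph coloring problems," *SIAM J. Numerical Analysis*, vol. 20, 1983.

[12] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Information Theory*, vol. 57, 2011.

[13] S. Jafar, "Topological interference management through index coding," *IEEE Trans. Information Theory*, vol. 60, 2014.

[14] S. Bhatnagar, M. Fu, S. Marcus, and I-J. Wang, "Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences," *ACM Trans. Modeling and Computer Simulation*, vol. 13, 2003.

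[15] J. Lei and U. Shanbhag, "Linearly convergent variable sample-size schemes for stochastic Nash games: Best-response schemes and distributed gradient-response schemes," in *IEEE CDC*, 2018.

[16] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, vol. 16, 1996.

[17] E. Chlamtáč and I. Haviv, "Linear index coding via semidefinite programming," *Combinatorics, Probability and Computing*, vol. 23, 2014.

[18] G. Grimmett and C. McDiarmid, "On colouring random graphs," *Math. Proc. Cambridge Philos. Soc.*, vol. 77, 1975.

[19] A. Golovnev, O. Regev, and O. Weinstein, "The minrank of random graphs," *IEEE Trans. Information Theory*, vol. 64, 2018.

[20] R. Diestel, *Graph Theory*, 5th ed. Springer, 2017, Section 2.4.

## Appendix

### A. Proof of Lemma III.1

Note that $\sum_i\sigma_i^2=N\varphi(X)$. A player with $c_i=0$ has $\sigma_i=1$ and contributes at most $H^2\sigma_i^2$.

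Now let $c_i\ge1$ and fix $l$. In a comparison $(t,t')$, the neighbours of $i$ use the same actions, so $f_i(\boldsymbol x_{t'})=f_i(\boldsymbol x_{t',i},\boldsymbol x_{t,-i})$. The noiseless quotient in (4) is therefore the mean of $M_{i,l}$ over a segment of length $2\sigma_i$ starting at $\boldsymbol x_t$. It differs from $M_{i,l}(\boldsymbol x_t)$ by at most $L\sigma_i$.

Hence $g_{i,l}-M_{i,l}(\boldsymbol u)$ is a sum of three terms:

1. A noise term, with second moment at most $D/(2c_i\sigma_i^2)\le D\sigma_i^2$.
2. A term of absolute value at most $L\sigma_i$.
3. The average of $M_{i,l}(\boldsymbol x_t)-M_{i,l}(\boldsymbol u)$ over the comparisons of $i$.

Every $\boldsymbol x_t$ has the law of $\tilde{\boldsymbol x}=(\boldsymbol u_j+\sigma_j\zeta_j\boldsymbol e_l)_{j\in\mathcal N}$. By Jensen's inequality, the second moments of the third terms, summed over $i$, are at most
$$\mathbb E\|M(\tilde{\boldsymbol x})-M(\boldsymbol u)\|^2\le L^2\sum_j\sigma_j^2 .$$
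Summing over players and coordinates gives the claim. □

### B. Proof of Theorem III.1

**Upper bound.** Algorithm 1 uses at most $d\sum_kS_k\le T$ plays. The map $\boldsymbol u\mapsto\Pi_{\mathcal Q}(\boldsymbol u-hM(\boldsymbol u))$ fixes $\boldsymbol u^*$. It is a $\rho$-contraction, because $1-2h\tau+h^2L^2=\rho^2$.

Put $\Delta_k=(\mathbb E\|\boldsymbol u^k-\boldsymbol u^*\|^2/N)^{1/2}$, so that $\Delta_0\le2$. Minkowski's inequality and Lemma III.1 give
$$\Delta_{k+1}\le\rho\Delta_k+C\sqrt{\Phi(S_k)},\qquad C\lesssim1 .$$
Lemma II.2 gives $\Phi(S_k)\lesssim\rho^{-(K-1-k)}\Phi(T)$. Since $\rho^{2K}\le(1+T)^{-1/2}\le\Phi(T)$,
$$\Delta_K\lesssim\rho^K+\sqrt{\Phi(T)}\sum_{j\ge0}\rho^{j/2}\lesssim\sqrt{\Phi(T)} .$$

**Lower bound.** We use a hypercube of games, in the manner of Assouad's method and of [8], [9]. Each player has its own scale, supplied by Lemma II.3. Fix an algorithm.

*Step 1: The games.* Let each $\mathcal U_i$ be the unit ball, and let the coupling constraint be slack on $\mathcal U$. Set
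$$\mu=\frac{\tau+L}2,\qquad\gamma=\min\Big\{\frac{L-\tau}2,\ \sqrt{2^{-17}D}\Big\}.$$
For weights $w_i\in(0,1]$ and independent uniform signs $\theta_i$, define
$$f_i(\boldsymbol u)=\frac\mu2\|\boldsymbol u_i\|^2-\theta_i\gamma w_i\sin\frac{u_{i,1}}{\sqrt{w_i}}+E_i(\boldsymbol u_{\mathcal N_i}). \tag{8}$$
The noises are independent Gaussians of variance $D$.

The Jacobian of $M$ is diagonal with entries in $[\tau,L]$, and $\|M_i\|\le\mu+\gamma\le H$ on $\mathcal U$. Thus Assumptions 1–3 hold for all smooth $E_i$. The equilibrium is $\boldsymbol u_i^*=\theta_iz\sqrt{w_i}\,\boldsymbol e_1$, where $z\in(0,1)$ solves $\mu z=\gamma\cos z$. Projecting the output onto $\mathcal U$ does not increase its error, so we may assume that the loss is bounded.

*Step 2: A testing bound.* Suppose the observations can be transformed, causally and invertibly, into
$$\hat Y_{t,i}=\theta_ia_{t,i}+\epsilon_{t,i}. \tag{9}$$
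Here $a_{t,i}$ is determined by earlier observations and the algorithm's random choices. The vector $(\epsilon_{t,i})_i$ is standard Gaussian and independent of $\theta$, of the past and of those choices. Put $J_i=\sum_ta_{t,i}^2$, and suppose that on every run
$$\sum_{i:\ J_i\le1/128}w_i\ge\frac1{16}\sum_iw_i . \tag{10}$$
We claim that
$$\mathbb E\|\hat{\boldsymbol u}-\boldsymbol u^*\|^2\ge\frac{z^2}{96}\sum_iw_i . \tag{11}$$

The posterior of $\theta$ is proportional to $\prod_i\exp(\theta_iR_i)$, where
$$R_i=\sum_ta_{t,i}\hat Y_{t,i}=\theta_iJ_i+Z_i,\qquad Z_i=\sum_ta_{t,i}\epsilon_{t,i}.$$
On the event $J_i\le1/128$, the variable $Z_i$ equals the martingale sum
$$\sum_ta_{t,i}\epsilon_{t,i}\,\mathbf 1\Big\{\sum_{s\le t}a_{s,i}^2\le\tfrac1{128}\Big\},$$
whose second moment is at most $1/128$. Chebyshev's inequality gives $\mathbb P(J_i\le1/128,\ |Z_i|>1/2)\le1/32$. Together with (10), this yields
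$$\mathbb E\sum_iw_i\mathbf 1\{|R_i|\le1\}\ge\frac1{32}\sum_iw_i .$$
The posterior variance of $u^*_{i,1}$ is $z^2w_i/\cosh^2R_i$, which is at least $z^2w_i/3$ when $|R_i|\le1$. This proves (11).

*Step 3: An ideal experiment.* Take the weights of Lemma II.3. For player $i$, group the plays into *cells* according to the value of $\boldsymbol x_{t,\mathcal N_i}$. In the ideal experiment, each new cell receives an independent centred Gaussian offset of variance $DT$. This offset replaces $E_i$ throughout the cell.

Put $\psi_t=\sin(x_{t,i,1}/\sqrt{w_i})$. After the known quadratic term is subtracted, the $m$-th observation in a cell is $-\theta_i\gamma w_i\psi_t$ plus the $m$-th term of a Gaussian sequence attached to that cell. The first $m$ terms of this sequence have covariance $\Sigma_m=D\,\mathbf I+DT\,\mathbf 1\mathbf 1^\top$.

Apply the inverse Cholesky factors of the matrices $\Sigma_m$, which are lower triangular and nested in $m$. Each play then reveals one unused standard Gaussian innovation per player, so the data take the form (9). A cell with $m$ plays, on which $\psi$ has mean $\bar\psi$, contributes to $J_i$ the amount
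$$\gamma^2w_i^2\,\psi^\top\Sigma_m^{-1}\psi=\frac{\gamma^2w_i^2}D\Big[\sum_{t\in\text{cell}}(\psi_t-\bar\psi)^2+\frac{m\bar\psi^2}{1+mT}\Big].$$
The last fraction is at most $1/T$, and there are at most $T$ cells. Therefore
$$J_i\le\frac{\gamma^2w_i^2}D(V_i+1),\qquad V_i=\sum_{\text{cells}}\ \sum_{t\in\text{cell}}(\psi_t-\bar\psi)^2 . \tag{12}$$

*Step 4: From a run to a design.* Fix a run and a player $i$, and draw a threshold uniformly from $[-1,1]$. In a cell with $m$ plays, let $m_+$ and $m_-$ count the values $\psi_t$ above and below the threshold. Then
$$\mathbb E\min\{m_+,m_-\}\ge\frac{\mathbb E\,m_+m_-}m=\frac1{2m}\sum_{t<t'}|\psi_t-\psi_{t'}|\ge\frac1{4m}\sum_{t<t'}(\psi_t-\psi_{t'})^2=\frac14\sum_t(\psi_t-\bar\psi)^2 .$$
So some threshold splits at least $V_i/4$ disjoint pairs of plays, each lying within a cell. Let column $i$ of $X$ record the side of this threshold on which each play falls. Do this for every player.

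Column $j$ depends only on the action of player $j$. Hence two plays in one cell of $i$ agree in all columns of $\mathcal N_i$, and $c_i(X)\ge V_i/4$. By (12),
$$J_i\le4\gamma^2w_i^2(1+c_i(X))/D .$$
Every player counted in (2) thus has $J_i\le2^{10}\gamma^2/D\le1/128$. Lemma II.3 gives (10). By (11), the error per player in the ideal experiment is at least $z^2\Phi(T)/96$.

*Step 5: Smooth externalities.* It remains to approximate the ideal experiment by admissible games. If $\mathcal N_i=\emptyset$, let $E_i$ be the single offset. Otherwise, tile $\mathbb R^{d|\mathcal N_i|}$ by cubes of side $\delta$ with an independent uniform shift. The *core* of a cube consists of its points at distance at least $\eta\delta$ from its boundary.

Give each cube an independent centred Gaussian of variance $DT$, clipped to $[-B,B]$. On the cube, let $E_i$ be this number times a fixed smooth bump that equals one on the core and vanishes near the boundary. Then $E_i$ is smooth and bounded.

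Couple the two experiments by using the same $\theta$, noises and random choices. For each player, assign the offset of the $m$-th new cell to the $m$-th new cube. The runs coincide unless, in the ideal run, one of the following occurs:

1. Two distinct neighbour profiles of some player are within $\delta$ in the maximum norm.
2. Some neighbour profile lies outside every core.
3. Some offset exceeds $B$ in absolute value.

The ideal run has finitely many plays and does not depend on $\delta$, $\eta$, $B$ or the shifts. So the first probability tends to zero as $\delta\downarrow0$, the second is at most $2\eta dN^2T$, and the third tends to zero as $B\to\infty$.

The loss is bounded, and $\boldsymbol u^*$ does not depend on the $E_i$. The supremum of the error over admissible games is therefore at least $z^2\Phi(T)/96$. □

### C. Proof of Theorem III.2

Consider two plays $t<t'$ made by Algorithm 1 for the same iteration and coordinate. The players who use $(t,t')$ as a comparison form an independent set. Indeed, if $i$ uses it and $j\in\mathcal N_i$, then the two rows agree in column $j$, so $j$ cannot use it.

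One probe with base $\boldsymbol x_t$ and actions $\boldsymbol x_{t',i}$ therefore gives all these players their differences. Its noise variance is at most $D$, within the bound $2D$ used in Lemma III.1. Hence Algorithm 1 can be run with at most $T^2/2$ probes and the same guarantee. This gives $\mathcal E^{\rm uni}(T^2)\lesssim\Phi(T)\lesssim\mathcal E(T)$.

For the second bound, use (8) with $E_i=0$ and $w_i=w=(1+\alpha T/N)^{-1/2}$. After known terms are subtracted and the result is divided by $\sqrt D$, probes have the form (9). We have $a_{t,i}^2\le4\gamma^2w^2/D$ for participants. The other players may be given pure noise, with $a_{t,i}=0$.

There are at most $\alpha T$ participations, so at least half of the players take part at most $2\alpha T/N$ times. These players have $J_i\le8\gamma^2/D\le1/128$. Thus (10) holds, and (11) gives $\mathcal E^{\rm uni}(T)\gtrsim w$.

The third bound follows from the first two and from $\mathcal E(T)\gtrsim\Phi(T)\ge(1+T)^{-1/2}$. □

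### D. Proof of Theorem III.3

**The design.** Index the rows by $s\in\mathbb F_2^n$ and set $X_{sj}=(-1)^{p_j\cdot s}$. By (6), the rows $s$ and $s+q_i$ differ in column $i$ and agree in all columns of $\mathcal N_i$. This is the familiar pairing used to decode the Hadamard code with two queries. It gives $c_i(X)=2^{n-1}$ for every $i$.

For $T\ge2^n$, stacking $\lfloor T/2^n\rfloor$ copies gives every player at least $T/4$ comparisons, so $\Phi(T)\le2/\sqrt T$. For $T<2^n$, Lemma II.2 gives
$$\Phi(T)\le\frac{4\cdot2^n}{T}\,\Phi(2^n)\le\frac{8\cdot2^{n/2}}T .$$
Theorem III.1 now proves the first claim. Both $\vec{\mathcal P}_n$ and $\mathcal P_n$ have labels of length $n$, and $N\asymp4^n$. Since $\Phi\le1$, the upper bound in (7) follows.

By Theorem III.2, the lower bounds follow once we show
$$\alpha(\vec{\mathcal P}_n)\le2^n,\qquad\alpha(\mathcal P_n)\le25\,n^6\,2^n .$$
Let $W_{pq}=(-1)^{p\cdot q}$. This Hadamard matrix has operator norm $2^{n/2}$.

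**The directed network.** Let $I$ be independent, and let $P$ and $P'$ be the sets of its first and second components. Then $W=-1$ on $P\times P'$. As in Lindsey's lemma, $|P||P'|\le2^{n/2}\sqrt{|P||P'|}$. Hence $|I|\le|P||P'|\le2^n$.

**The undirected network.** Let $I$ be independent and nonempty. Each first or second component that occurs in $I$ does so between $1$ and $2^{n-1}$ times. Classify $(p,q)\in I$ by the dyadic ranges $[2^a,2^{a+1})$ and $[2^{a'},2^{a'+1})$ containing the multiplicities of $p$ and $q$. There are at most $n^2$ classes, so some class $I'$ has size $m\ge|I|/n^2$.

The class $I'$ has at most $|I|/2^a$ distinct first components and at most $|I|/2^{a'}$ distinct second components. Thus $m\le|I|^2/2^{a+a'}$, which gives $2^{a+a'}\le n^4m$. Let $v$ and $v'$ be the vectors of multiplicities of first and second components within $I'$. Then
$$\|v\|\,\|v'\|\le\sqrt{2^{a+1}m\cdot2^{a'+1}m}\le2n^2m^{3/2}.$$

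For any two members $(p,q)$ and $(p',q')$ of $I'$, equal or not, we have $(1+W_{pq'})(1+W_{p'q})=0$. Summing over all ordered pairs gives
$$0=m^2+2v^\top Wv'+\sum_{I'\times I'}W_{pq'}W_{p'q}.$$
The products $W_{pq'}W_{p'q}$ are entries of a Hadamard matrix of order $4^n$, whose norm is $2^n$. The last sum is therefore at least $-2^nm$, and
$$m^2\le4n^2\,2^{n/2}m^{3/2}+2^nm .$$
With $y=\sqrt{m/2^n}$, this reads $y^2\le4n^2y+1$, so $y\le5n^2$. Hence $|I|\le n^2m\le25n^62^n$. □

### E. Proof of Theorem III.4

We adapt the sparse-basis counting idea of [19]. Let $\ell=\lceil200\ln N\rceil$ and $S=N/(2\ell)$. We show that, with probability tending to one, every design with at most $S$ rows gives a comparison to fewer than $N/2$ players. Then $\Phi(T)\ge1/2$ for $T\le S$, and Lemma II.2 gives $\Phi(T)\ge S/(8T)$ for $T\ge S$. The result then follows from Theorem III.1.

Suppose that such a design serves at least $N/2$ players. Choose one comparison for each of them and regard it as an edge between two rows. This gives a multigraph with at most $S$ vertices and at least $\ell S$ edges. Take a minimal vertex set $V$ with $|V|\ge2$ that spans at least $\ell(|V|-1)$ edges.

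By minimality, every partition of $V$ into $j\ge2$ parts has at least $\ell(j-1)$ crossing edges. The theorem of Tutte and Nash-Williams [20] states that a multigraph with this property has $\ell$ edge-disjoint spanning trees. Let $P$ be the set of the $m=\ell(|V|-1)$ players whose edges form these trees.

For $i,j\in P$, put $B_{ij}=1$ if column $j$ of the design differs on the two ends of edge $i$, and $B_{ij}=0$ otherwise. Let $\nu$ be the number of ones in $B$. This matrix has three properties.

1. An off-diagonal one forces the corresponding players to be non-neighbours.
2. Since $B_{jj}=1$, column $j$ of the design is not constant on $V$. It therefore changes along some edge of each tree, and so $\nu\ge\ell m$.
3. The rows of $B$ belonging to any one tree determine all of $B$, by addition modulo 2 along paths. For some tree, these rows contain at most $\nu/\ell$ ones.

We count the possible pairs $(P,B)$ with a given $\nu$, over all networks. There are at most $N$ choices for $|V|$. There are at most $N^{3m}$ choices for the list of players and their endpoints, with the sparsest tree listed first. There are at most $N^{3\nu/\ell}$ choices for the ones in that tree's rows. Since $1\le m\le\nu/\ell$, the total is at most
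$$N^{7\nu/\ell}\le(4/3)^{\nu/8}.$$

Each pair $(P,B)$ forces at least $(\nu-m)/2\ge\nu/4$ specified pairs of players to be non-neighbours. This has probability at most $(3/4)^{\nu/4}$. The probability that such a design exists is therefore at most $\sum_{\nu\ge\ell}(3/4)^{\nu/8}$, which tends to zero. □
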